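# The Cost of an Unknown Scale: Minimax Bounds for Transfer Learning under Model Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under location-scale model shift the target regression function is $wf+b$, where $f$ is the source function and $w,b$ are smooth. Earlier analysis suggests that once the source is known, the smoothness of $w$ and $b$ sets the learning rate. We determine how far this is true. Let $f$ be a known $\alpha$-Hölder function on $[0,1]^d$, let $w,b$ be $\beta$-Hölder with $\beta>\alpha$, and draw $n$ target inputs from a density bounded above and below. With noiseless labels and equal training and test marginals, the minimax squared error has order $n^{-2\beta/d}+n^{-1-2\alpha/d}$, so transfer gains at most a factor of order $n$. With unit noise and a test-to-training density ratio at most $B\le n$, it has order

$$n^{-\frac{2\beta}{2\beta+d}}+\min\Big\{n^{-\frac{2\alpha}{2\alpha+d}},\ \big(B^{\beta}n^{-\alpha-\beta}\big)^{\frac{2}{2\alpha+2\beta+d}}\Big\}.$$

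The terms involving $\alpha$ are absent for a pure offset, and for a pure scale when the source is bounded away from zero. Both rates follow from one formula for all noise levels $\sigma\le1$, which is tight up to constants (up to a logarithm when $2\beta=d$). The lower bound holds for every design fixed without looking at the source. Choosing the target inputs from the source removes the extra terms.

## 1 INTRODUCTION

In transfer learning under model shift, labels are plentiful in a source domain and scarce in a target domain, and the conditional distribution of the label differs between the two. Wang et al. (2014) proposed two ways to bridge the difference. The Offset method adds a smooth function to the source labels. Conditional distribution matching (CDM) also multiplies them by a smooth function. Wang & Schneider (2015) analyzed both methods. For a large source sample, their two bounds have the same dependence on the number of target labels, and both are governed by the smoothness of the shift.

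The minimax theory of offsets is now well developed. However, we know of no matching upper and lower bounds for a smooth scale and a smooth offset together. One might expect the second smooth function to cost only a constant factor.

In this paper, we show that it can cost a power of the sample size, and we find the power. We take an $\alpha$-Hölder source, a $\beta$-Hölder shift with $\beta>\alpha$, and $n$ target inputs from a density on $[0,1]^d$ bounded above and below. Even if the source is known exactly, its roughness limits the rate in two ways.

* **Accurate labels.** With equal marginals, the squared error cannot fall below order $n^{-1-2\alpha/d}$. For noiseless labels this is the minimax rate whenever $\beta\ge\alpha+d/2$, so further smoothness of the shift is of no use.
* **Subpopulations.** With unit noise, suppose the predictor must be accurate on every subpopulation of probability $1/B$. As $B$ grows, the rate passes from that of the shift, through a regime governed by the *sum* $\alpha+\beta$, to that of no-transfer learning at $B=n^{d/(2\alpha+d)}$.

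The cause is that the offset can cancel any change of scale wherever the source is flat. The scale is then visible only on the narrow features of the source, and these receive few target labels. We turn this into a lower bound for all algorithms (Theorem 1). We then give one algorithm that matches it for all $B\le n$ at once, up to a logarithm when $2\beta=d$ (Theorem 2). Finally, we show that a learner who places its target inputs after seeing the source recovers the rate of the shift at every point (Theorem 3).

## 2 RELATED WORK

Wang et al. (2016) bounded the excess risk of offset transfer. Du et al. (2017) allowed the target to be a known function of the source and of *one* unknown smooth function. For $m$ source labels and Hölder exponents below one, they obtained the rate $m^{-2\alpha/(2\alpha+d)}+n^{-2\beta/(2\beta+d)}$. This covers a pure offset, and a pure scale when the source is bounded away from zero. Lin & Reimherr (2024) and Cai & Pu (2024) gave adaptive procedures for additive shifts that are minimax up to logarithms. In the smooth-shift bounds of this line of work, the roughness of the source stops mattering as $m\to\infty$.

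Several papers consider richer transformations. Kennedy & O'Hagan (2000) used a constant scale with an offset for computer experiments. Minami et al. (2023) proved upper bounds for affine models of the form $g_1(f)+g_2(f)g_3(x)$. Lin & Li (2023) proved pointwise asymptotic normality for a local multiplicative correction of a fixed nonvanishing source. Halconruy et al. (2026) gave upper and lower bounds when the target is a cellwise function of the source, and Xiang et al. (2026) studied known linear links. To our knowledge, the rates above do not appear in this literature.

Under covariate shift, a density ratio bounded by $B$ can reduce the effective sample size to $n/B$ (Ma et al. (2023)). The same constraint describes worst-case subpopulations (Duchi & Namkoong (2021)). When the training density is bounded below, as it is here, $B$ has no effect on ordinary Hölder regression. Choosing the inputs does not improve the usual integrated rates either, with noise (Castro et al. (2005)) or without it (Krieg et al. (2022)). Both effects in this paper come from the unknown scale.

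Our proofs use several known tools. The lower bound uses Assouad's method (see Tsybakov (2009)). The algorithm optimizes the bias and variance of linear weights, in the manner of Donoho (1994). Its analysis uses the barycentric spanners of Awerbuch & Kleinberg (2008) and a leave-one-out argument of the kind in Haussler et al. (1994).

## 3 TRANSFER LEARNING UNDER LOCATION-SCALE SHIFT: THE MODEL AND THE RATES

**Notation:** Let $\mathcal X=[0,1]^d$. For $\gamma>0$ put $\ell=\lceil\gamma\rceil-1$. The class $\mathcal H^\gamma$ contains the functions whose partial derivatives of order at most $\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $1$. Fix $0<\alpha<\beta$. The source function $f$ and the target function $g$ satisfy

$$g=wf+b,\qquad f\in\mathcal H^\alpha,\qquad w-1\in\mathcal H^\beta,\qquad b\in\mathcal H^\beta. \tag{1}$$

This is the CDM transformation applied to conditional means. We observe $Y_i=g(X_i)+\xi_i$ for $i=1,\dots,n$. Given the inputs, the $\xi_i$ are independent, with mean zero and variance at most $\sigma^2$, where $0\le\sigma\le1$. Lower bounds use $N(0,\sigma^2)$ noise.

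The distribution $P$ has a density between constants $\rho_->0$ and $\rho_+$. Unless stated otherwise, the $X_i$ are i.i.d. from $P$. The test distribution $Q$ satisfies $Q\le BP$ with $1\le B\le n$. The risk of an estimator $\hat g$ is its excess squared loss,

$$\mathbb E\|\hat g-g\|_Q^2=\mathbb E\int(\hat g-g)^2\,dQ .$$

The case $B=1$ is the equal-marginal setting of Wang & Schneider (2015). A larger $B$ allows $Q=P(\cdot\mid E)$ for any $E$ with $P(E)\ge1/B$.

We write $\mathcal R(n,B)$ for the minimax risk over $f,w,b,Q$ and the noise when $f$ is given to the learner. This corresponds to an unlimited source sample. Positive constants $c,C$, and those implied by $\asymp$, depend only on $d,\alpha,\beta,\rho_\pm$.

The usual rate for smoothness $\gamma$ is $\epsilon_\gamma(n)^2$, where

$$\epsilon_\gamma(n)=(\sigma^2/n)^{\frac{\gamma}{2\gamma+d}}+n^{-\gamma/d}.$$

We abbreviate this to $\epsilon_\gamma$. The two additional terms are

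$$\Gamma_1=\min\Big\{(\sigma^2/n)^{\frac{2\alpha}{2\alpha+d}},\ \big[B^\beta(\sigma^2/n)^{\alpha+\beta}\big]^{\frac{2}{2\alpha+2\beta+d}}\Big\},\qquad
\Gamma_2=n^{-2\alpha/d}\,(B/n)^{\min\{1,\,2\beta/d\}} .$$

We will prove that $\mathcal R(n,B)\asymp\epsilon_\beta^2+\Gamma_1+\Gamma_2$ when $2\beta\ne d$.

## 4 ANALYSIS OF THE LOWER BOUND

Call a design *source-blind* if the joint law of $(X_1,\dots,X_n)$ is fixed in advance and does not depend on $f,w,b$ or $Q$. Grids and i.i.d. samples are examples.

### 4.1 A TESTING BOUND

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in $(-\frac12,\frac12)^d$ and equals $1$ on $[-\frac14,\frac14]^d$. Given $0<s\le H\le1$, place $J=\lfloor1/H\rfloor^d\ge(2H)^{-d}$ non-overlapping cubes $R$ of side $H$ in $\mathcal X$, with centers $x_R$.

In each $R$, cut the concentric cube of side $H/2$ into $L^d$ equal *slots*, where $L=\lceil8H/s\rceil$. A slot has side $r=H/(2L)\in[s/18,s/16]$. Given one slot in each $R$, with center $z_R$, define

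$$\psi_R(x)=\phi\big((x-z_R)/r\big),\qquad \psi_\tau=\sum_R\tau_R\psi_R,\qquad\tau\in\{\pm1\}^J .$$

**Lemma 1.** *Fix the joint law of the inputs. Let $t>0$ satisfy*

$$ns^d\min\{1,t^2/\sigma^2\}\le1, \tag{2}$$

*where the minimum is $1$ if $\sigma=0$. There are slots and a distribution $Q\le BP$ with the following property. For every known function $g_0$ and every $\theta\in(0,1]$, the family $g_\tau=g_0+\theta t\psi_\tau$ satisfies*

$$\inf_{\hat g}\max_\tau\mathbb E_\tau\|\hat g-g_\tau\|_Q^2\ge c\,\theta^2t^2\min\{1,B(s/H)^d\}.$$

*Proof.* Let $n_R$ count the inputs in the interior of the slot chosen in $R$. If the slots are chosen uniformly at random, the expected value of $\sum_Rn_R$ is at most $n/L^d$. So we can fix slots with

$$\frac1J\sum_R\mathbb E\,n_R\le(2H)^d\,n\Big(\frac{s}{8H}\Big)^d\le\frac{ns^d}4 .$$

Condition on the inputs and flip $\tau_R$. If $n_R=0$, the law of the labels does not change. Otherwise their mean moves by at most $2t\sqrt{n_R}$ in Euclidean norm. By Pinsker's inequality and the trivial bound $1$, the total variation distance is at most $(n_R\min\{1,t^2/\sigma^2\})^{1/2}$. By Jensen's inequality and Eq. 2, its average over the inputs and over $R$ is at most $1/2$. Hence, for uniform $\tau$, every estimator of $\tau$ has at least $J/4$ wrong coordinates in expectation.

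Let $U_R$ be the cube of side $r/2$ centered at $z_R$, on which $\psi_R=1$, and let $U=\bigcup_RU_R$. Choose $E\supset U$ with $P(E)=\max\{P(U),1/B\}$ and set $Q=P(\cdot\mid E)$. Then $Q\le BP$, and for every $R$,

$$J\,Q(U_R)\ge c\min\{1,B(s/H)^d\}.$$

Estimate $\tau_R$ by the sign of $\int_{U_R}(\hat g-g_0)\,dQ$. A wrong sign forces $\int_{U_R}(\hat g-g_\tau)^2dQ\ge\theta^2t^2Q(U_R)$. Summing over $R$ proves the claim. □

### 4.2 RISK ESTIMATES FOR ANY ALGORITHM

**Theorem 1.** *For every source-blind design and every estimator, there are $f,w,b$ satisfying Eq. 1 and $Q\le BP$ such that*

$$\mathbb E\|\hat g-g\|_Q^2\ge c\,(\epsilon_\beta^2+\Gamma_1+\Gamma_2).$$

*This holds even if the estimator is given $f$ and $Q$, and even if $f$ and $w$ are required to lie in $[\frac12,\frac32]$.*

*Proof.* It suffices to obtain each term separately. Let $\eta>0$ be a small constant. For $s\le H$, take

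$$f=\frac12+\eta s^\alpha\sum_R\psi_R,\qquad w_\tau=1+\eta H^\beta\sum_R\tau_R\,\phi\Big(\frac{x-x_R}{H}\Big),\qquad b_\tau=\frac{1-w_\tau}2 .$$

The bumps in each sum have disjoint supports and $r\asymp s$. So Eq. 1 and the range conditions hold when $\eta$ is small. The wide bump in $R$ equals $1$ on the support of $\psi_R$. Therefore

$$g_\tau=f+(w_\tau-1)\big(f-\tfrac12\big)=f+\eta^2H^\beta s^\alpha\,\psi_\tau . \tag{3}$$

The source does not depend on $\tau$, so Lemma 1 applies with $g_0=f$, $\theta=\eta^2$ and $t=H^\beta s^\alpha$.

(1) *The term $\Gamma_1$.* Suppose $\sigma>0$. Set $H=\min\{1,B^{1/d}s\}$, so that $B(s/H)^d\ge1$. By continuity we can choose $s\in(0,1]$ with $ns^dt^2=\sigma^2$. Then Eq. 2 holds and the risk is at least $ct^2$.

If $H=1$, then $t=(\sigma^2/n)^{\alpha/(2\alpha+d)}$. Otherwise $t=B^{\beta/d}s^{\alpha+\beta}$, and substituting $s^d=\sigma^2/(nt^2)$ gives

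$$t^{2\alpha+2\beta+d}=B^\beta(\sigma^2/n)^{\alpha+\beta}.$$

In both cases $t^2\ge\Gamma_1$.

(2) *The term $\Gamma_2$.* Take $s=n^{-1/d}$, so that Eq. 2 holds for every $H$. The choice $H=1$ gives the bound $cn^{-2\alpha/d}(B/n)$. The choice $H=(B/n)^{1/d}$ gives $cn^{-2\alpha/d}(B/n)^{2\beta/d}$. The larger of the two is $c\,\Gamma_2$.

(3) *The term $\epsilon_\beta^2$.* Take instead $f\equiv\frac12$, $w\equiv1$ and $b=\eta s^\beta\psi_\tau$, where

$$H=s=\max\{(\sigma^2/n)^{1/(2\beta+d)},\,n^{-1/d}\}.$$

Eq. 2 holds with $t=s^\beta\ge\epsilon_\beta/2$, and Lemma 1 applies. □

#### 4.2.1 Connection with the Pointwise Bound for CDM

At a single point, the obstruction remains even when the shift is constant.

**Corollary 1.** *For every source-blind design there are a source $f\in\mathcal H^\alpha$ and two constant pairs $(w,b)$ such that every estimator satisfies $\sup_x\mathbb E(\hat g(x)-g(x))^2\ge c\,\epsilon_\alpha^2$ for one of the two pairs.*

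*Proof.* Take $H=1$, $B=n$ and $s=\max\{(\sigma^2/n)^{1/(2\alpha+d)},n^{-1/d}\}$. With $f$ as in the proof of Theorem 1, the constants $w=1+\eta\tau$ and $b=-\eta\tau/2$, for $\tau=\pm1$, give Eq. 3 again. Apply Lemma 1, and bound the average under $Q$ by the supremum. □

Eq. 7 of Wang & Schneider (2015) bounds the error of each transformed label by a matching residual plus $C'(\lambda_R^{1/2}+(n\lambda_R)^{-1/2})$. The source enters the second term only through a bound on its labels, and at $\lambda_R=n^{-1/2}$ that term is $O(n^{-1/4})$. By Corollary 1 with $\sigma=0$ and $\alpha<d/4$, no algorithm with randomly sampled labels has a pointwise guarantee of this order uniformly over sources. Such a guarantee needs an assumption on the source, however smooth the shift is.

## 5 ANALYSIS OF A MATCHING ALGORITHM

In this section and the next, the learner holds a fixed bounded measurable function $\hat f$. We write $\delta=\|\hat f-f\|_\infty$, and the learner need not know $\delta$.

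### 5.1 THE ALGORITHM

Let $\mathcal P$ be the space of polynomials of degree at most $2\lceil\beta\rceil$, with basis $p_1,\dots,p_D$. A *dyadic* length is one of $1,\frac12,\frac14,\dots$. For dyadic $s$, let $V_s$ be the space of functions that agree with a member of $\mathcal P$ on each dyadic cube of side $s$. For dyadic $s\le H$, let

$$V_{s,H}=\{q+p\hat f:\ q\in V_s,\ p\in V_H\}.$$

The offset is thus fitted on small cubes and the scale on large ones. We assign the nominal errors

$$e(\{0\})=1,\qquad e(V_s)=s^\alpha,\qquad e(V_{s,H})=s^\beta+H^\beta s^\alpha .$$

**Lemma 2.** *Each of these spaces $V$ contains a function $u$ with $\|g-u\|_\infty\le C(e(V)+\delta)$.*

*Proof.* For $V=\{0\}$, use $|g|\le3$. For a cube $S$ and a function of smoothness $\gamma$, let $T_S$ give its Taylor polynomial of degree $\lceil\gamma\rceil-1$ at the center of $S$. On cubes $S\subset R$ of sides $s$ and $H$, take

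$$p=T_Rw,\qquad q=(T_Sw-p)\,T_Sf+T_Sb .$$

Both belong to $\mathcal P$, and

$$g-q-p\hat f=p(f-\hat f)+(w-p)(f-T_Sf)+(w-T_Sw)T_Sf+(b-T_Sb).$$

On $S$, the four terms are bounded by $C\delta$, $CH^\beta s^\alpha$, $Cs^\beta$ and $Cs^\beta$. For $V_s$, use the same identity with $p=0$. □

Let $A$ be a sufficiently large constant. At a test point $x$, the algorithm solves

$$\begin{aligned}\omega(x)=\min_{V,\ a\in\mathbb R^n}\quad&e(V)+\sigma\|a\|_2\\ \text{subject to}\quad&\|a\|_1\le A,\qquad\sum_ia_iu(X_i)=u(x)\ \text{ for all }u\in V.\end{aligned} \tag{4}$$

Here $V$ ranges over $\{0\}$, $V_s$ and $V_{s,H}$ with $n^{-1/d}\le s\le H\le1$, so Eq. 4 consists of $O(\log^2n)$ convex programs. Ties are broken by a fixed rule that ignores the labels. The prediction is $\hat g(x)=\sum_ia_iY_i$.

The choice $V=\{0\}$, $a=0$ shows that $\omega\le1$. For the function $u$ of Lemma 2,

$$\hat g(x)-g(x)=\sum_ia_i(g-u)(X_i)-(g-u)(x)+\sum_ia_i\xi_i .$$

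Hence

$$\mathbb E(\hat g(x)-g(x))^2\le C\big(\mathbb E\,\omega(x)^2+\delta^2\big). \tag{5}$$

### 5.2 CONSTRUCTING GOOD WEIGHTS

To bound $\omega$, we exhibit feasible weights. Assume $n\ge3$, since otherwise the risk bound below is trivial. For the analysis only, take disjoint index sets $I_0,I_1,I_2$ of size $N=\lfloor n/3\rfloor$.

Let $S$ be a dyadic cube of side $s$ and let $j\in\{0,1\}$. Let $\varphi$ be the vector of monomials spanning $\mathcal P$, in coordinates that map $S$ onto $[0,1]^d$, with first entry $1$. Put

$$G=\frac1{Ns^d}\sum_{i\in I_j:\,X_i\in S}\varphi(X_i)\varphi(X_i)^\top .$$

We have $\mathbb EG\succeq2\kappa I$ for a constant $\kappa>0$, and $\mathbb EG_{11}\le\rho_+$. Call $S$ *$j$-regular* if $G\succeq\kappa I$ and $G_{11}\le2\rho_+$.

Each entry of $Ns^dG$ is a sum of $N$ independent variables in $[0,1]$ with variance at most $\rho_+s^d$. Bernstein's inequality, applied to the $D^2$ entries, gives

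$$\Pr(S\text{ is not }j\text{-regular})\le Ce^{-cns^d}. \tag{6}$$

For $z$ in a $j$-regular cube $S$, define the least-squares weights

$$\lambda_i(z)=\frac{\varphi(z)^\top G^{-1}\varphi(X_i)}{Ns^d}\qquad\text{for }i\in I_j,\ X_i\in S,$$

and let all other weights be zero. There are at most $2\rho_+Ns^d$ nonzero weights, each of size at most $D/(\kappa Ns^d)$. So

$$\sum_i\lambda_i(z)q(X_i)=q(z)\ \ (q\in V_s),\qquad\|\lambda(z)\|_1\le C,\qquad\|\lambda(z)\|_2\le C(ns^d)^{-1/2}. \tag{7}$$

These weights do not reproduce the part of $V_{s,H}$ that involves $\hat f$. The next lemma lets us correct them without any condition on $\hat f$.

**Lemma 3.** *Let $\nu\ge1$ be an integer. In any finite family of vectors $v_i\in\mathbb R^D$, all but at most $D\nu$ members can be written as a combination $\sum_i\mu_iv_i$ of the other members, with $\|\mu\|_\infty\le1/\nu$ and $\|\mu\|_1\le D$.*

*Proof.* Among the subfamilies that form a basis of the span, remove one of maximal volume. By Cramer's rule, every remaining vector is a combination of this basis with coefficients in $[-1,1]$. Do this $\nu$ times, each time within the remaining family. At most $D\nu$ vectors are removed. Every other vector has $\nu$ representations on disjoint index sets, and their average has the stated properties. □

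**Lemma 4.** *Fix $j\in\{0,1\}$ and dyadic lengths $n^{-1/d}\le s\le H\le1$. There is a random set $F\subset\mathcal X$, determined by the inputs in $I_j\cup I_2$, with $\mathbb E\,P(F)\le6D(s/H)^d$ and the following property. If $x$ lies in a $j$-regular cube of side $s$, then*

$$\omega(x)\le C\big(s^\alpha+\sigma(ns^d)^{-1/2}\big).$$

*If moreover $x\notin F$, then*

$$\omega(x)\le C\big(s^\beta+H^\beta s^\alpha+\sigma(ns^d)^{-1/2}\big).$$

*Proof.* The first bound follows from Eq. 7 with $V=V_s$. For the second, condition on the inputs in $I_j$. Call a point *eligible* if its cube of side $s$ is $j$-regular. For eligible $z$, define

$$\Delta_z(u)=u(z)-\sum_i\lambda_i(z)u(X_i),\qquad v(z)=\big(\Delta_z(p_1\hat f),\dots,\Delta_z(p_D\hat f)\big).$$

Put $\nu=\lceil ns^d\rceil\le2ns^d$. Say that an eligible $x$ is *covered* if

$$v(x)=\sum_i\mu_iv(X_i),\qquad\|\mu\|_\infty\le1/\nu,\qquad\|\mu\|_1\le D,$$

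where the sum runs over eligible $X_i$, $i\in I_2$, in the same dyadic cube of side $H$ as $x$. Let $F$ be the set of eligible points that are not covered.

Draw an independent $X\sim P$, and consider the $N+1$ points $X$ and $(X_i)_{i\in I_2}$. Apply Lemma 3 to the eligible points in each cube of side $H$. At most $D\nu H^{-d}$ of the $N+1$ points are eligible and not covered by the others. The points are exchangeable, so

$$\Pr(X\in F)\le\frac{D\nu H^{-d}}{N+1}\le6D(s/H)^d .$$

Now let $x$ be covered, and let $R$ be its cube of side $H$. For eligible $z\in R$, the functional $\Delta_z$ vanishes on $V_s$ and uses only values inside $R$. So $\Delta_x=\sum_i\mu_i\Delta_{X_i}$ on $V_{s,H}$. It follows that the weights

$$a=\lambda(x)+\mu-\sum_i\mu_i\lambda(X_i)$$

satisfy the equality constraint in Eq. 4 for $V_{s,H}$. By Eq. 7, $\|a\|_1\le C+D+CD$, which is at most $A$ once $A$ is large enough. Also $\|\mu\|_2^2\le D/\nu$, so $\|a\|_2\le C(ns^d)^{-1/2}$. □

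### 5.3 RISK ESTIMATES FOR THE ALGORITHM

**Theorem 2.** *Let the inputs be i.i.d. from $P$. For all $f,w,b$ satisfying Eq. 1, all $1\le B\le n$ and all $Q\le BP$, the estimator of Eq. 4 satisfies*

$$\mathbb E\|\hat g-g\|_Q^2\le C\,(\epsilon_\beta^2+\Gamma_1+\Gamma_2+\delta^2).$$

*If $2\beta=d$, the term $\Gamma_2$ is multiplied by $\log(en/B)$. The estimator uses $\alpha,\beta,\sigma$ and $\rho_\pm$, but not $P$, $Q$, $B$ or $\delta$.*

*Proof.* (1) *A tail bound at each point.* Fix $t\in[2^\beta\epsilon_\beta,1]$ and set

$$s(t)=\big(\max\{1,\sigma^2/t^2\}/n\big)^{1/d}.$$

The definition of $\epsilon_\beta$ gives $s(t')\le t'^{1/\beta}$ for every $t'\ge\epsilon_\beta$. Taking $t'=t/2^\beta$ shows that $s(t)\le t^{1/\beta}/2$.

Let $s_0<\dots<s_K$ be all the dyadic lengths in $[s(t),t^{1/\beta}]$. Then $s_0<2s(t)$ and $s_K>t^{1/\beta}/2$. For every $k$ we have $s_k^\beta\le t$ and $\sigma(ns_k^d)^{-1/2}\le t$.

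Say that *level $k$ is regular at $x$* if the cube of side $s_k$ containing $x$ is $(k\bmod2)$-regular. When $s_k^\alpha>t$, let $H_k$ be the smallest dyadic length that is at least $(t/s_k^\alpha)^{1/\beta}$. Then $s_k\le H_k\le1$ and $H_k^\beta s_k^\alpha\le2^\beta t$. Let $F_k$ be the set of Lemma 4 for $s_k$, $H_k$ and $j=k\bmod2$.

By Lemma 4, there is a constant $C_1\ge1$ such that $\omega(x)>C_1t$ implies one of two events:

* no level is regular at $x$;
* the first regular level $k$ has $s_k^\alpha>t$ and $x\in F_k$.

If $k\ge1$ in the second event, then level $k-1$ is not regular at $x$. This depends only on the inputs in $I_{(k-1)\bmod2}$, so it is independent of $F_k$. Eq. 6 now gives

$$\Pr(\omega(x)>C_1t)\le Ce^{-cnt^{d/\beta}}+\pi_t(x),\qquad\pi_t(x)=\sum_{k:\,s_k^\alpha>t}\theta_k\Pr(x\in F_k), \tag{8}$$

where $\theta_0=1$ and $\theta_k=Ce^{-cns_k^d}$ for $k\ge1$.

(2) *The average of $\pi_t$.* By Lemma 4,

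$$\int\pi_t\,dP\le C\sum_{k:\,s_k^\alpha>t}\theta_k\,s_k^{d(1+\alpha/\beta)}\,t^{-d/\beta}.$$

Put $\zeta=(2\alpha+2\beta+d)/\beta>2$. If $t<\sigma$, then $s_0^d\le2^d\sigma^2/(nt^2)$, and the term $k=0$ is at most $C(\sigma^2/n)^{1+\alpha/\beta}t^{-\zeta}$. This term is present only if $t<s_0^\alpha$, which forces

$$t\le t_*:=C(\sigma^2/n)^{\alpha/(2\alpha+d)}.$$

If $t\ge\sigma$, then $ns_0^d<2^d$, so $\theta_0\le Ce^{-cns_0^d}$ and the term $k=0$ has the same form as the others.

For the terms of that form, the numbers $y_k=ns_k^d$ are at least $1$, grow geometrically, and exceed $nt^{d/\alpha}$. Hence

$$\sum_ke^{-cy_k}y_k^{1+\alpha/\beta}\le Ce^{-cnt^{d/\alpha}/2}.$$

Altogether, after renaming $c$,

$$\int\pi_t\,dP\le C(\sigma^2/n)^{1+\alpha/\beta}t^{-\zeta}\,\mathbf 1\{t\le t_*\}+Cn^{-1-\alpha/\beta}t^{-d/\beta}e^{-cnt^{d/\alpha}}. \tag{9}$$

(3) *Integration.* Since $\omega\le1$, we have

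$$\mathbb E\,\omega(x)^2=2C_1^2\int_0^1t\Pr(\omega(x)>C_1t)\,dt .$$

The range $t<2^\beta\epsilon_\beta$ contributes at most $C\epsilon_\beta^2$. The first term of Eq. 8 contributes at most $Cn^{-2\beta/d}\le C\epsilon_\beta^2$. Both bounds are uniform in $x$.

For the remaining term, use $\int\min\{1,\pi_t\}\,dQ\le\min\{1,B\int\pi_t\,dP\}$ and treat the two parts of Eq. 9 separately. Define $t_1$ by $t_1^\zeta=B(\sigma^2/n)^{1+\alpha/\beta}$. Since $\zeta>2$, the first part contributes at most

$$C\int_0^{t_*}t\min\{1,(t_1/t)^\zeta\}\,dt\le C\min\{t_*,t_1\}^2\le C\,\Gamma_1 .$$

After the substitution $t=n^{-\alpha/d}y$, the second part contributes at most

$$Cn^{-2\alpha/d}\int_0^\infty y\min\Big\{1,\ \frac Bn\,y^{-d/\beta}e^{-cy^{d/\alpha}}\Big\}\,dy .$$

Split this integral at $y=(B/n)^{\beta/d}\le1$. It is at most $C(B/n)^{2\beta/d}$ if $2\beta<d$, at most $CB/n$ if $2\beta>d$, and at most $C(B/n)\log(en/B)$ if $2\beta=d$. Eq. 5 completes the proof. □

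**Corollary 2.** *If $2\beta\ne d$, then $\mathcal R(n,B)\asymp\epsilon_\beta^2+\Gamma_1+\Gamma_2$. The following two cases hold for all $0<\alpha<\beta$, including $2\beta=d$.*

*(a) For equal marginals and any $\sigma\in[0,1]$,*

$$\mathcal R(n,1)\asymp(\sigma^2/n)^{\frac{2\beta}{2\beta+d}}+n^{-2\beta/d}+n^{-1-2\alpha/d}.$$

*(b) For $\sigma=1$, put $B_1=n^{\frac{\alpha d}{\beta(2\beta+d)}}$ and $B_2=n^{\frac d{2\alpha+d}}$. Then*

$$\mathcal R(n,B)\asymp\begin{cases}n^{-\frac{2\beta}{2\beta+d}},&1\le B\le B_1,\\[2pt] \big(B^\beta n^{-\alpha-\beta}\big)^{\frac2{2\alpha+2\beta+d}},&B_1\le B\le B_2,\\[2pt] n^{-\frac{2\alpha}{2\alpha+d}},&B_2\le B\le n.\end{cases}$$

*Proof.* Combine Theorem 1 with Theorem 2 for $\hat f=f$.

In (a), $\Gamma_1\le\epsilon_\beta^2$. If $2\beta>d$, then $\Gamma_2=n^{-1-2\alpha/d}$. If $2\beta\le d$, then both $\Gamma_2\log(en)$ and $n^{-1-2\alpha/d}$ are at most $Cn^{-2\beta/d}$.

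In (b), the two entries of $\Gamma_1$ are $n^{-2\alpha/(2\alpha+d)}$ and $n^{-2\alpha/\Sigma}(B/n)^{2\beta/\Sigma}$, where $\Sigma=2\alpha+2\beta+d$. Since $2\beta/\Sigma<\min\{1,2\beta/d\}$, each is at least $c\,\Gamma_2\log(en/B)$. Comparing $\Gamma_1$ with $n^{-2\beta/(2\beta+d)}$ gives the three ranges. □

#### 5.3.1 Comparing with No-transfer Learning and Simpler Shifts

For $\gamma\le\beta$, a function in a bounded multiple of $\mathcal H^\gamma$ can be estimated with mean squared error $C\epsilon_\gamma^2$ at every point. This is classical, and it also follows from Eqs. 6 and 7. Use the weights $\lambda(x)$ of the smallest $0$-regular cube that contains $x$ and has side at least $\epsilon_\gamma^{1/\gamma}$, and predict zero if there is none. The variance is at most $C\epsilon_\gamma^2$, and the cube is enlarged more than $k$ times with probability at most $Ce^{-c2^{kd}}$.

Applied to $Y_i$, this gives the no-transfer rate $\epsilon_\alpha^2$. Applied to $Y_i-f(X_i)$, it gives $\epsilon_\beta^2$ for a pure offset. Applied to $Y_i/f(X_i)$, it gives $\epsilon_\beta^2$ for a pure scale with $f\ge\frac12$. Lemma 1 with $H=s$ shows that all three rates are sharp, and none depends on $B$.

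The hard sources of Theorem 1 satisfy $f\ge\frac12$. So the terms $\Gamma_1$ and $\Gamma_2$ arise only because the scale and the offset are unknown *together*. For $d=1$, $\alpha=1$, $\beta=2$ and a known source, the minimax risks have the following orders.

| Setting | Offset only | Location-scale | No transfer |
|---|---|---|---|
| $\sigma=0$, $B=1$ | $n^{-4}$ | $n^{-3}$ | $n^{-2}$ |
| $\sigma=1$, $B\le n^{1/10}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-2/3}$ |
| $\sigma=1$, $n^{1/10}\le B\le n^{1/3}$ | $n^{-4/5}$ | $B^{4/7}n^{-6/7}$ | $n^{-2/3}$ |
| $\sigma=1$, $n^{1/3}\le B\le n$ | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-2/3}$ |

#### 5.3.2 A Finite Source Sample

**Corollary 3.** *Suppose $f$ is observed only through $m\ge\max\{n,3\}$ independent samples, with inputs from $P$ and $N(0,\sigma^2)$ noise. Then the lower bound of Theorem 1 gains the term $c\,\epsilon_\alpha(m)^2$, and Theorem 2 holds with $\delta^2$ replaced by $\epsilon_\alpha(m/\log m)^2$.*

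*Proof.* A learner who knows $f$ can simulate the source sample, so Theorem 1 still applies. For the new term, take $w\equiv1$, $b\equiv0$ and $f=g=\frac12+\eta s^\alpha\psi_\tau$. Apply Lemma 1 to all $m+n\le2m$ observations, with $H=s$ chosen as in part (3) of the proof of Theorem 1 for smoothness $\alpha$ and sample size $m+n$.

For the upper bound we may assume that $m$ is large. Use the standard sup-norm estimator (see Stone (1982)): fit $\mathcal P$ by least squares on each dyadic cube of side $s$, and clip to $[-1,1]$. Take $s\asymp\epsilon_\alpha(m/\log m)^{1/\alpha}$, with $ms^d$ at least a large multiple of $\log m$.

By Eq. 6, all cubes are regular for the source sample except with probability $Cm^{-2\alpha/d}$. On that event the bias is at most $Cs^\alpha$. The stochastic error is at most $C$ times the largest absolute value of at most $Dm$ Gaussian variables, each of variance at most $C\sigma^2/(ms^d)$. Hence $\mathbb E\delta^2\le C\epsilon_\alpha(m/\log m)^2$. Apply Theorem 2 conditionally on $\hat f$. □

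## 6 TRANSFER LEARNING WITH CHOSEN TARGET POINTS

Wang et al. (2014) combined model shift with active selection of target labels. Theorem 1 shows that no source-blind selection avoids $\Gamma_1+\Gamma_2$. A selection based on the source avoids both terms, without using any target label.

**Theorem 3.** *Suppose the learner may choose the $n$ inputs, with repetitions, after seeing $\hat f$. There are a choice of inputs and an estimator such that, for all $f,w,b$ satisfying Eq. 1,*

$$\sup_x\mathbb E(\hat g(x)-g(x))^2\le C(\epsilon_\beta^2+\delta^2).$$

*The term $\epsilon_\beta^2$ cannot be improved by any design chosen before the target labels are seen.*

*Proof.* If $n<2D$ or $\epsilon_\beta>1$, predict zero. Otherwise let $H$ be the smallest dyadic length with $H^\beta\ge\epsilon_\beta$ and $nH^d\ge2D$, and put $\nu=\lfloor nH^d/(2D)\rfloor$. Then $H^\beta\le C\epsilon_\beta$ and $\sigma^2/\nu\le C\epsilon_\beta^2$.

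In each dyadic cube $R$ of side $H$, consider the bounded family of vectors

$$v(x)=\big(p_k(x),\ p_k(x)\hat f(x)\big)_{k\le D}\in\mathbb R^{2D},\qquad x\in R .$$

Choose at most $2D$ points $z_j\in R$ whose vectors form a basis of the span, with volume at least half the supremum. By Cramer's rule, $v(x)=\sum_j\mu_j(x)v(z_j)$ with $|\mu_j(x)|\le2$.

Query each $z_j$ exactly $\nu$ times, which uses at most $n$ labels in total. Let $\bar Y_j$ be the average label at $z_j$, and predict $\sum_j\mu_j(x)\bar Y_j$. These weights reproduce $V_{H,H}$. So Lemma 2 bounds the bias by $C(H^\beta+\delta)$, and the variance is at most $8D\sigma^2/\nu$.

Part (3) of the proof of Theorem 1 uses the single source $f\equiv\frac12$. It therefore also applies to designs that depend on the source, which proves the last claim. □

## 7 CONCLUSION

We have found the limit of what a smooth location-scale shift can provide over Hölder classes. With a known source and random target inputs, the rate of the shift is attainable exactly when $\Gamma_1+\Gamma_2$ is of no larger order, apart from a logarithmic margin at $2\beta=d$. Otherwise the roughness of the source sets the rate, and for worst-case pointwise error the source gives no improvement. Target inputs placed according to the source restore the rate of the shift.

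Two logarithmic gaps remain: one in $\Gamma_2$ when $2\beta=d$, and one in the source term when $m$ is finite. Our algorithm needs the smoothness and noise parameters. Our model relates only the conditional means, so it does not cover the case where the scale also multiplies the label noise and can be learned from it.
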